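# Temperature Singularities of Products of Random Transfer Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nearest-neighbour chains with $R$ states per site and independent, identically distributed bond energies, which are finite but need not be bounded or integrable. For $R\ge3$ we determine all possible singularities of the quenched free energy at positive temperature. Up to analytic functions, the free energies are exactly the Gevrey functions of order two and Beurling type. In particular, a three-state chain with sub-Gaussian disorder can follow an analytic branch down to a critical temperature and then leave it, while the correlation lengths of the replica approach stay uniformly small. For $R=2$ this cannot happen: the free energy is always quasi-analytic, although it can be nowhere analytic.

## I. Introduction

The free energy of a disordered chain is given by the Lyapunov exponent of a product of positive random matrices. Weigt [1] block-diagonalized the replicated transfer matrix for any number $R$ of states, extending the Ising case of [2]; see also [3]. He identified the non-symmetric blocks with correlation functions and their degeneracy with the symmetric block as the signal of a phase transition. He also remarked that no transition is to be expected at positive temperature for finite $R$. We ask how far this expectation can be turned into a theorem about the free energy.

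For bounded energies the free energy is analytic, by a theorem of Ruelle [4]. Beyond this, one has differentiability results for positive matrices [5] and infinite differentiability for various disordered spin systems [6,7]. The general theorem of Cuesta and Sánchez [8] on the absence of one-dimensional transitions expressly leaves out disorder. Rare regions can produce weak singularities, as Griffiths discovered [9]. A long-range chain that is non-analytic in the field is given in [6], and a reduced model of polymer unbinding is treated in [10,11]. For the pinning model a Gevrey bound of order three is proved in [12].

Here we obtain an exact answer for $R\ge3$. We prove a bound on the derivatives of the free energy for every disorder distribution. We then show that every function obeying this bound is, up to an analytic term, the free energy of some chain. We know of no earlier converse of this kind for finite-range disordered models; for non-random potentials of infinite range, compare [13]. We also show that three states are needed for the free energy to leave an analytic branch.

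The transitions are of Griffiths type and no correlation length diverges, so the criterion of [1] does not see them. The construction uses finite pieces of Kittel's zipper [14], averages over Cauchy distributions as in Lloyd's model [15], and almost analytic extensions in the manner of Dyn'kin [16].

Sec. II defines the model and states the results. Sec. III collects tools, and Sec. IV proves the upper bounds. Chains with prescribed singularities are constructed in Sec. V, and Sec. VI gives a summary. The longer proofs are in five appendices.

## II. The disordered transfer matrix

Let $H_1,H_2,\dots$ be independent real $R\times R$ matrices with common distribution $P$, indexed by $s,s'\in\{0,\dots,R-1\}$, where $R\ge2$. We write $\|H\|$ for the largest modulus of an entry and $\langle\!\langle\cdot\rangle\!\rangle$ for the disorder average. With $\mathbf 1=(1,\dots,1)^T$, put

$$T_i=\big(e^{-\beta H_i(s,s')}\big),\qquad Z_N=\mathbf 1^TT_1\cdots T_N\mathbf 1 .$$

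To avoid moment assumptions we measure the free energy from its value at $\beta=1$:

$$\mathcal L[Z](\beta)=\frac{\ln Z(\beta)}{\beta}-\ln Z(1),\qquad f(\beta)=-\lim_{N\to\infty}\frac1N\langle\!\langle\mathcal L[Z_N](\beta)\rangle\!\rangle . \tag{1}$$

The operation $\mathcal L$ turns products into sums and annihilates a single weight $e^{-\beta E}$. If $\langle\!\langle\|H\|\rangle\!\rangle<\infty$, then $f$ is the usual quenched free energy up to a constant, for free or periodic boundary conditions.

For $\alpha>1$ let $\mathcal G^\alpha$ be the Gevrey class of Beurling type. It consists of the smooth real functions $g$ on $(0,\infty)$ such that, for every compact interval $I$ and **every** $h>0$, there is a $C$ with

$$\sup_I|g^{(k)}|\le C\,h^k\,k!^{\alpha}\qquad(k\ge0).$$

This is an algebra that contains the analytic functions and admits partitions of unity [17].

**Theorem 1.** *For every $R$ and $P$ the limit (1) exists and $f\in\mathcal G^2$.*

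**Theorem 2.** *Let $R\ge3$, $0<\eta<1$ and $g\in\mathcal G^2$. There is a distribution $P$ of non-negative energies, with $P(H=0)\ge1-\eta$, such that $f-g$ is real analytic on $(0,\infty)$.*

*If $g\in\mathcal G^\alpha$ for some $\alpha<2$, all moments of $\|H\|$ can be made finite. If $g\in\mathcal G^{25/24}$, one can have $\langle\!\langle e^{\lambda\|H\|^2}\rangle\!\rangle<\infty$ for all $\lambda$.*

**Theorem 3.** *Let $R=2$. For every $P$ and every compact $I\subset(0,\infty)$ there is a $C$ with*

$$\sup_I|f^{(k)}|\le C^k\,k!\,(\ln k)^k\qquad(k\ge2). \tag{2}$$

*Conversely, for every positive sequence $\omega_k\to0$ there is a $P$ such that $f^{(k)}(b)/\big(k!\,(\omega_k\ln k)^k\big)$ is unbounded in $k$ at every rational $b>0$.*

By the Denjoy–Carleman theorem [17], the class (2) is quasi-analytic. Thus the free energy of a two-state chain on any interval determines it at all temperatures. The choice $\omega_k=(\ln k)^{-1/2}$ shows that it can still be nowhere analytic.

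**Corollary.** *Let $a,\beta_c>0$. Let $g_a(\beta)=\exp(-(\beta-\beta_c)^{-a})$ for $\beta>\beta_c$, and $g_a(\beta)=0$ otherwise. An $R$-state chain with $f-g_a$ analytic on $(0,\infty)$ exists if and only if $R\ge3$ and $a>1$. It can then be chosen with all moments finite, and for $a>24$ with sub-Gaussian tails.*

*Proof.* Cauchy's estimate gives $g_a\in\mathcal G^\alpha$ for $\alpha>1+1/a$, so Theorem 2 applies when $a>1$. If $g\in\mathcal G^2$ vanishes to infinite order at $\beta_c$, Taylor's formula gives $|g(\beta_c+t)|\le C(ht)^kk!$ for all $k$ and $0<t\le1$. Optimizing in $k$ gives $g(\beta_c+t)=O(e^{-\lambda/t})$ for every $\lambda$, which excludes $a\le1$. Quasi-analyticity excludes $R=2$. ∎

The replica quantities of the chains in Theorem 2 are regular at all temperatures. For integer $n\ge1$ the matrix $\langle\!\langle T^{\otimes n}\rangle\!\rangle$ is positive and analytic in $\beta>0$, so its largest eigenvalue is analytic.

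The non-symmetric eigenvalues at $n\to0$ are identified in [1] with decay rates of two-point functions. The observables involved are odd under an exchange of two replicas and so have zero thermal mean. A bond with $H=0$ between sites $i$ and $j$ makes them independent, and the two-point function then vanishes. Its disorder average is therefore $O(\eta^{|i-j|})$. For every non-trivial Young diagram the correlation length is at most $1/\ln(1/\eta)$.

## III. Some remarks on exponential sums

From now on $b>0$ is real, $\beta$ may be complex, and $D(b,r)$ is the open disc with centre $b$ and radius $r$.

**Lemma 1.** *Let $Z(\beta)=\sum_{l=1}^{\mathcal N}e^{-\beta E_l}$ with real $E_l$.*

*(a) For real $\theta$, $Z(b+ib\theta)=Z(b)^{1+i\theta}(1+\delta)$ with $|\delta|\le|\theta|\ln\mathcal N$.*

*(b) $|\mathcal L[Z](b)|\le(1+1/b)\ln\mathcal N$. If $Z$ has no zero in $D(b,r)$, where $r\le b$, then $\mathcal L[Z]$ extends holomorphically to $D(b,r/2)$ with modulus at most $(1+6/b)\ln\mathcal N$.*

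*Proof.* (a) With $p_l=e^{-bE_l}/Z(b)$ we have $|\sum p_l^{1+i\theta}-1|\le|\theta|\sum p_l\ln(1/p_l)\le|\theta|\ln\mathcal N$.

(b) We may assume $\min E_l=0$. Then $0\le\ln Z\le\ln\mathcal N$ on the positive axis, and $\ln|Z|\le\ln\mathcal N$ for $\operatorname{Re}\beta>0$. The Borel–Carathéodory inequality gives $|\ln Z|\le3\ln\mathcal N$ on $D(b,r/2)$. ∎

We use two classical facts. The first is the two-constants theorem [18]. Let $G$ be holomorphic on a domain, bounded by $B$ there and by $B_0\le B$ on a segment. On each compact subset, $|G|\le B^{1-\omega}B_0^\omega$ with $\omega>0$ independent of $G$. For $D(b,r)$ and its real diameter, $\omega=1/3$ works on $D(b,r/2)$. Hence

$$|G^{(k)}(b)|\le k!\,(2/r)^kB^{2/3}B_0^{1/3}. \tag{3}$$

The second concerns the projective diameter of a positive matrix,

$$\Delta(M)=\max_{s,s',t,t'}\ln\frac{M_{ss'}M_{tt'}}{M_{st'}M_{ts'}} .$$

It does not increase when $M$ is multiplied on either side by a positive matrix. Birkhoff's theorem [19] states that

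$$\Delta(MM')\le\tanh(\Delta(M)/4)\,\Delta(M'). \tag{4}$$

Lemma 1(a) keeps the zeros of $Z_N$ at an angle of order $1/N$ from the real axis. Two improvements are proved in App. A.

**Lemma 2.** *Suppose a chain is divided into consecutive blocks of at most $\ell$ bonds, and the product over each block has $\Delta\le1/50$ at $\beta=b$. Then $Z(b+ib\theta)\ne0$ for $|\theta|\le1/(50\,\ell\ln R)$.*

**Lemma 3.** *For $R=2$ and arbitrary real energies, $Z_N(b+ib\theta)\ne0$ for $|\theta|\le2^{-11}/\ln(N+2)$.*

## IV. Bounds on the derivatives

Fix a compact interval $I\subset(0,\infty)$ containing $1$, and let $b$ range over a compact subset of its interior. The constants $C,c>0$ depend only on these sets, on $R$ and on $P$.

Let $Z_{i,j}$ be the partition function of the bonds $i,\dots,j$; it equals $R$ if there are none. Put $a_m=\langle\!\langle\mathcal L[Z_m]\rangle\!\rangle$. For $m\ge2$ define

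$$Y_m=\frac{Z_{1,m}Z_{2,m-1}}{Z_{1,m-1}Z_{2,m}},\qquad G_m=\langle\!\langle\mathcal L[Y_m]\rangle\!\rangle=a_m-2a_{m-1}+a_{m-2}.$$

Call a bond *$K$-good* if $\|H\|\le K$. By (4), the diameter of a product containing $Q\ge1$ such bonds decreases exponentially in $Q$, uniformly on $I$.

Choose $K$ so that a bond is $K$-good with probability at least $1/2$. If one of the bonds $2,\dots,m-1$ is good, we use $|\ln Y_m|\le\Delta(T_2\cdots T_{m-1})$. Otherwise we use $|\mathcal L[Y_m]|\le Cm$ from Lemma 1(b). This gives

$$\langle\!\langle|\mathcal L[Y_m]|\rangle\!\rangle\le Ce^{-cm}\quad\text{on }I. \tag{5}$$

So the limit (1) exists, and

$$f=a_0-a_1-\sum_{m\ge2}G_m .$$

By Lemma 1, $a_0$ and $a_1$ are analytic, and $\mathcal L[Y_m]$ is holomorphic and bounded by $Cm$ on $D(b,c/m)$.

*Proof of Theorem 1.* Fix $A\ge2$ and put $\ell=\lfloor m/A\rfloor$. Choose a new $K$ such that $p=P(\|H\|>K)\le\frac12e^{-2A^2}$. Then choose $Q$ such that $Q$ good bonds force $\Delta\le1/50$ on $I$.

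Let $\mathcal E_m$ be the event that every $\ell$ consecutive bonds among the first $m$ contain at least $Q$ good ones. For $m\ge m_0(A)$ its complement has probability at most $m2^\ell p^{\ell-Q}\le e^{-Am}$.

On $\mathcal E_m$ each of the four chains in $Y_m$ can be cut into blocks with lengths between $\ell$ and $2\ell$. By Lemmas 2 and 1(b), $\mathcal L[Y_m]$ is then holomorphic and bounded by $Cm$ on the larger disc $D(b,cA/m)$.

Apply (3) and (5) to the contribution of $\mathcal E_m$ to $G_m$, and Cauchy's estimate to the rest. For $m\ge m_0(A)$ this yields

$$|G_m^{(k)}(b)|\le C\,k!\,m\left[(Cm/A)^ke^{-cm}+(Cm)^ke^{-Am}\right].$$

Since $m^k\le k!\,t^{-k}e^{tm}$ for every $t>0$, the sum over these $m$ is at most $C(C/A)^kk!^2$. The finitely many remaining terms are analytic. As $A$ is arbitrary, $f\in\mathcal G^2$. ∎

*Proof of (2).* For $R=2$, Lemma 3 allows the discs $D(b,c/\ln m)$. By (3) and (5),

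$$|G_m^{(k)}(b)|\le C\,k!\,(C\ln m)^ke^{-cm}.$$

For $L\ge3$ we have $\ln m\le\ln(Lk)+m/(Lk)$, and therefore

$$(\ln m)^k\le(\ln Lk)^k\,e^{m/L}. \tag{6}$$

Take $L>2/c$ and sum over $m$. ∎

The second part of Theorem 3 is proved in App. E.

## V. Chains with prescribed singularities

We now prove Theorem 2. The function $g$ is first written as a logarithmic potential. The potential is then expressed through free energies of finite zippers. Finally the zippers are placed in one random chain in such a way that all other arrangements of bonds contribute analytically.

Throughout, $q=R-1\ge2$. For a signed measure $\mu$ with total variation $\|\mu\|$, write

$$V_\mu(\beta)=\int\ln|\beta-z|\,\mu(dz),\qquad\beta>0 .$$

**Lemma 4** (App. B). *Let $g\in\mathcal G^\alpha$ with $1<\alpha\le2$, and put $\gamma=1/(\alpha-1)$. There is a finite signed measure $\mu$ on $\{0<\arg z\le\min(|z|,1/|z|,\pi/4)\}$ such that $g-V_\mu$ is analytic on $(0,\infty)$ and, for every $\lambda$,*

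$$|\mu|\{\arg z\le t\}=O\big(e^{-\lambda t^{-\gamma}}\big)\qquad(t\to0).$$

For large $n$ let

$$\Omega_n=\{z:\ 1/n\le|z|\le n,\ \ 10/n\le\arg z\le\pi/4\}.$$

A function on $(0,\infty)$ is called *regular of size $B$* if, for every $b\in[n^{-1/2},n^{1/2}]$, it extends holomorphically to $D(b,b/4)$ with modulus at most $B$.

We consider real analytic functions $S=(n+1)\ln q+\sigma$ on $(0,\infty)$ for which $\sigma$ extends holomorphically to $\operatorname{Re}\beta\ge n^{-2}$ with

$$|\sigma|,\ |\sigma'|\le e^{-n}. \tag{7}$$

**Lemma 5** (App. C). *Let $n\ge n_0(R)$, let $S$ satisfy (7), and let $\mu$ be a finite signed measure on $\Omega_n$. There is a density $\rho\ge0$ on $[-n^3,n^3]$, of mass at most $R^n\|\mu\|$, such that*

$$\int\rho(x)\ln\big(1+e^{S(\beta)-\beta x}\big)\,dx-V_\mu(\beta)$$

*is regular of size $R^n\|\mu\|$.*

The bonds of the chain come in *levels* $j$. These are described by integers $L_j\to\infty$ and $K_j$ with

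$$K_j\ge L_j^4,\qquad J_j:=(3L_j+2)K_j\le K_{j+1}/100. \tag{8}$$

Put $\varepsilon_j=e^{-\beta K_j}$ and $u_j=e^{-\beta J_j}$. Let $\tau$ and $\tau'$ be the indicators of $s\ne0$ and $s'\neq0$. We use four types of bond. Each acts as $T(1,W,\dots,W)^T=c\,(1,W',\dots,W')^T$, and we call $W'$ its *output*.

| bond | $H(s,s')$ | $c$ | $W'$ |
|---|---|---|---|
| blank | $0$ | $1+qW$ | $1$ |
| link $A_j$ | $3K_j\tau'+J_j\tau(1-\tau')$ | $1+q\varepsilon_j^3W$ | $(u_j+q\varepsilon_j^3W)/c$ |
| end $B_j$ | $K_j\tau$ | $1+qW$ | $\varepsilon_j$ |
| probe $C_{j,n,x}$ | $E(1-\tau')$ | $e^{-\beta E}+qW$ | $1$ |

For a probe, $1\le n\le L_j$, $|x|\le n^3$ and $E=(3n+1)K_j-x$. All energies of level $j$ lie in $[0,J_j]$.

In a sequence with infinitely many blanks, the table defines the factor $c_i$ of every bond by recursion from right to left. A probe $C_{j,n,x}$ is called *resonant* if it is immediately followed by the word $A_j^nB_j$. In that case two sets of configurations have nearly equal energy, and their entropies differ by $(n+1)\ln q$.

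**Lemma 6** (App. D). *(a) For $n\ge n_0(R)$, a resonant probe has $c=e^{-\beta E}(1+e^{S(\beta)-\beta x})$, where $S$ depends only on $j,n$ and satisfies (7).*

*(b) Every $b>0$ has a complex neighbourhood, independent of the sequence of bonds, in which $c_i$ is holomorphic and non-zero unless bond $i$ is a resonant probe.*

*Proof of Theorem 2.* Apply Lemma 4 to the function $-\beta g(\beta)$. Given integers $n_i\uparrow\infty$, let $\mu_i$ be the restriction of $\mu$ to $10/n_i\le\arg z<10/n_{i-1}$. It is carried by $\Omega_{n_i}$, and for every $\lambda$

$$\|\mu_i\|=O\big(e^{-\lambda n_{i-1}^\gamma}\big). \tag{9}$$

Below we choose non-decreasing levels $j(i)\to\infty$ with $n_i\le L_{j(i)}$, and numbers $0<p_j<1$, such that

$$\sum_jp_j<\infty,\qquad\sum_iR^{n_i}\,p_{j(i)}^{-n_i-1}\,\|\mu_i\|<\infty. \tag{10}$$

Let $S_i$ be given by Lemma 6(a) for $j(i),n_i$. Let $\rho_i$ be given by Lemma 5 for $S_i,\mu_i$. Fix a large $i_0$ and define $P$ as follows:

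- For $j\ge j(i_0)$, the bonds $A_j$ and $B_j$ have probability $p_j$ each.
- For $i\ge i_0$, the probe $C_{j(i),n_i,x}$ has probability $p_{j(i)}^{-n_i-1}\rho_i(x)\,dx$.
- The remaining probability goes to the blank.

By (10), the blank has probability at least $1-\eta$ if $i_0$ is large.

If blanks are attached at positions $0$ and $N+1$, then $Z_N=c_0c_1\cdots c_N$. Let $i+\ell$ be the first position after $i$ that does not carry a link. Then $c_i$ is determined by the bonds $i,\dots,i+\ell$. It is the quotient of $c_i\cdots c_{i+\ell-1}$ and $c_{i+1}\cdots c_{i+\ell-1}$, and both are sums of at most $R^\ell$ Boltzmann weights. Thus $\mathcal L[c_i]=O(\ell)$ by Lemma 1(b). Since $\ell$ has geometric tails,

$$-f=\langle\!\langle\mathcal L[c_1]\rangle\!\rangle ,$$

where the average refers to the infinite chain.

Suppose that bond 1 is not a resonant probe. By Lemma 6(b), neither of the two sums vanishes in a fixed neighbourhood of $b$. By Lemma 1(b), $\mathcal L[c_1]$ is holomorphic and $O(\ell)$ in a fixed smaller one. This event therefore contributes an analytic function.

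The word $A_j^nB_j$ has probability $p_j^{n+1}$. So the resonant probes contribute

$$\frac1\beta\sum_{i\ge i_0}\Psi_i(\beta)-\sum_{i\ge i_0}\Psi_i(1),\qquad\Psi_i(\beta)=\int\rho_i(x)\ln\big(1+e^{S_i(\beta)-\beta x}\big)dx .$$

Each $\Psi_i-V_{\mu_i}$ is analytic on $(0,\infty)$. For fixed $b$ and all large $i$ it is holomorphic on $D(b,b/4)$ and bounded there by the summable quantity $R^{n_i}\|\mu_i\|$. The discarded part of $\mu$ stays away from the real axis. Hence $\sum\Psi_i+\beta g$ is analytic, and so is $f-g$.

It remains to choose the parameters. Only large indices matter.

*General $g\in\mathcal G^2$.* Take $n_i=2^i$. By (9), $\|\mu_i\|\le e^{-\lambda_in_i}$ with some $\lambda_i\uparrow\infty$. Put $p_j=e^{-j}$ and $j(i)=\lfloor\lambda_i/4\rfloor$. The terms of the second series in (10) are then at most $(Re^{-\lambda_i/2})^{n_i}$. Each level is used for finitely many $i$, so $L_j$ and $K_j$ can be chosen to satisfy $n_i\le L_{j(i)}$ and (8).

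*The case $\alpha<2$.* Take $j(i)=i$, $L_i=n_i=2^i$, $K_i=2^{4i^2}$ and $p_i=e^{-i^3}$. Since $\gamma>1$, (9) makes the $i$-th term of the second series smaller than $p_i$. Level $i$ thus has probability at most $3p_i$ and energies $e^{O(i^2)}$. All moments are finite.

*The case $\alpha=25/24$.* Take $j(i)=i$, $L_i=n_i=2^{2^i}$, $K_i=n_i^4$ and $p_i=\exp(-n_i^{11})$. Now $\gamma=24$ and $\|\mu_i\|=O(\exp(-4n_i^{12}))$. Level $i$ again has probability at most $3p_i$, and its energies are at most $4n_i^5$. So $\langle\!\langle e^{\lambda\|H\|^2}\rangle\!\rangle<\infty$ for all $\lambda$. ∎

## VI. Summary and outlook

For $R\ge3$, membership in $\mathcal G^2$ is the only restriction on the singular part of the free energy of a chain with independent, identically distributed bonds. These singularities occur while the replica correlation lengths remain uniformly small. For $R=2$ the free energy is quasi-analytic. The difference comes from the zeros of the partition function: in a stretch of $N$ bonds they can approach the real axis to an angle of order $1/N$ for three states, but only $1/\ln N$ for two.

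Two questions remain. We have not shown which functions in the class (2) occur for $R=2$. We have also not determined the exact class under a prescribed tail condition, and the exponent $25/24$ is unlikely to be optimal.

## Appendix A: Zero-free regions

*Proof of Lemma 2.* Let $M$ be the product over a block. Since $\Delta(M)\le1/50$, there are positive vectors $u,v$ with $M_{ss'}(b)=u_sv_{s'}e^{\xi_{ss'}}$ and $|\xi_{ss'}|\le1/50$. By Lemma 1(a),

$$M_{ss'}(b+ib\theta)=(u_sv_{s'})^{1+i\theta}(1+\delta_{ss'}),\qquad|\delta_{ss'}|\le1/10 .$$

Up to a non-zero factor, therefore,

$$Z=\sum_{s_0,\dots,s_r}\ \prod_{l=0}^rw_l(s_l)\prod_{l=1}^r\big(1+\delta^{(l)}_{s_{l-1}s_l}\big),$$

where $w_l=p_l^{1+i\theta}$ for probability vectors $p_l$. We have $\sum_s|w_l(s)|=1$ and $|\sum_sw_l(s)-1|\le1/10$.

Call a vector $y$ *flat* if $|y(s)-y_*|\le|y_*|/2$ for all $s$ and some $y_*\ne0$. In that case $\tilde y_*=\sum_s w_l(s)y(s)$ has modulus at least $0.4|y_*|$. The vector $\tilde y(s)=\sum_{s'}(1+\delta^{(l)}_{ss'})w_l(s')y(s')$ satisfies $|\tilde y(s)-\tilde y_*|\le0.15|y_*|$, so it is flat too. Start from $y=\mathbf 1$ and sum out the spins from the right. The final sum is non-zero. ∎

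*Proof of Lemma 3.* Let $\beta=b(1+i\theta)$ and $\psi(\lambda)=\operatorname{Im}\lambda-\theta\operatorname{Re}\lambda$. This real-linear form vanishes on all real multiples of $\beta$.

Suppose $\psi=\psi(\lambda)$ satisfies $|\psi|\le1/16$. Put $r=|e^\lambda|$, $t=r/(1+r)$ and $\bar t=\min(t,1-t)$. We claim that $1+e^\lambda$ is non-zero and has a logarithm $\lambda'$ with

$$|\psi(\lambda')-t\psi|\le4\bar t\,\psi^2+9|\theta|\,\bar t\ln(e/\bar t). \tag{A1}$$

Since $1+e^\lambda=e^\lambda(1+e^{-\lambda})$, it suffices to treat $r\le1$. Put $\phi=\operatorname{Im}\lambda=\psi+\theta\ln r$. Either $r\le1/2$ or $|\phi|<\pi/2$. So for $\phi'$ between $0$ and $\phi$, the point $\zeta=re^{i\phi'}$ has $|1+\zeta|\ge\max(1/2,1-r)$.

The $\phi'$-derivative of $\arg(1+\zeta)$ is $\operatorname{Re}\,\zeta/(1+\zeta)$. It differs from $t$ by at most $2t\min(|\phi'|,2)$. For the principal logarithm we obtain

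$$|\operatorname{Im}\lambda'-t\phi|\le t\min(\phi^2,4|\phi|)\le t\,(4\psi^2+8|\theta\ln r|).$$

Moreover $|\operatorname{Re}\lambda'|\le2r\le4t$ and $|\ln r|\le\ln(1/t)$. The identity

$$\psi(\lambda')-t\psi=(\operatorname{Im}\lambda'-t\phi)-\theta\operatorname{Re}\lambda'+t\theta\ln r$$

now gives (A1).

Let $y$ be a vector with $y(1)/y(0)=e^\lambda$ and $|\psi(\lambda)|\le1/16$. Then

$$(Ty)(s)=y(0)\,e^{-\beta H(s,0)}(1+e^{\lambda_s}),$$

where $\lambda_s-\lambda$ is a real multiple of $\beta$. Apply (A1) to $\lambda_0$ and $\lambda_1$, with corresponding numbers $t_0,t_1$. Put $\kappa=1-|t_1-t_0|$, so that $\bar t_0,\bar t_1\le\kappa$.

With $M=N+2$ we have $\bar t\ln(e/\bar t)\le\bar t\ln M+1/M$. Hence the ratio of the entries of $Ty$ has a logarithm $\tilde\lambda$ with

$$|\psi(\tilde\lambda)|\le(1-\kappa)|\psi|+\kappa\big(8\psi^2+18|\theta|\ln M\big)+18|\theta|/M .$$

The bound on $\theta$ gives $18|\theta|\ln M\le1/64$ and $18|\theta|\le1/32$. So if $|\psi|\le B$ with $1/32\le B\le1/16$, then $|\psi(\tilde\lambda)|\le B+1/(32M)$.

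Start from $y=\mathbf 1$, $\lambda=0$ and $B=1/32$. The bound stays below $1/16$ for all $N$ steps, and finally $Z_N=y(0)(1+e^\lambda)\ne0$. ∎

## Appendix B: Proof of Lemma 4

First let $g$ have compact support. Take a smooth even $\chi$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put

$$U(x+iy)=\sum_{k\ge0}(-1)^kg^{(2k)}(x)\frac{y^{2k}}{(2k)!}\,\chi\big((2k+2)^{\alpha-1}y\big).$$

On the support of the $k$-th term, $(2k)!^{\alpha-1}|y|^{2k}\le1$. Taking two derivatives costs only a power of $k$. So this term has $C^2$ norm $O(h^k)$ for every $h>0$. Thus $U$ is $C^2$, compactly supported, even in $y$, and equal to $g$ for $y=0$.

For small $y\neq0$, let $k(y)\ge c|y|^{-\gamma}$ be the largest $k$ with $(2k+2)^{\alpha-1}|y|<1/2$. The Laplacians of the terms with $k\le k(y)$ telescope to a single term of size $O(h^{k(y)})$. The later terms obey the same bound. Hence $\nabla^2U=O(e^{-\lambda|y|^{-\gamma}})$ for every $\lambda$. Green's formula gives $g=V_\mu$ with $\mu=\pi^{-1}\nabla^2U\,dx\,dy$ on $y>0$.

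In general, write $g=\sum_lg_l$ by a locally finite partition of unity in $\mathcal G^\alpha$. Restrict the measure belonging to $g_l$ to $\arg z\le t_l$. Choose $t_l$ so small that the restriction $\mu^{(l)}$ lies in the required region and

$$|\mu^{(l)}|\{\arg z\le t\}\le2^{-l}e^{-lt^{-\gamma}}\quad\text{for all }t>0 .$$

Then $\mu=\sum\mu^{(l)}$ has the stated decay. Since $|z|\le1/\arg z$, this decay makes the logarithmic kernel integrable.

Each $g_l-V_{\mu^{(l)}}$ is the potential of a measure with compact support off the real axis, so it is analytic. Near a given $b$, all but finitely many $g_l$ vanish. The corresponding measures avoid a fixed disc around $b$, so their total potential is analytic there. ∎

## Appendix C: Proof of Lemma 5

Here "regular" means regular of size $n^C$, with $C=C(R)$. Put

$$S_0=(n+1)\ln q,\qquad X=n^3,\qquad\pi_m=(2m+1)\pi,\qquad y=\beta x-S(\beta).$$

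We use the following consequence of the Borel–Carathéodory inequality. If $F$ is holomorphic with $B^{-1}\le|F|\le B$ on the discs $D(b,b/2)$, then $\ln|F|$, taken on the real axis, is regular of size $C\ln B$.

**(i) A Cauchy average.** For $z\in\Omega_n$ put $w=(S(z)+i\pi)/z$. Then $1/2\le|w|\le Cn^2$ and $-\pi/4\le\arg w\le-5/n$. So the Cauchy density $P_w(x)=|\operatorname{Im}w|/(\pi|x-w|^2)$ is at most $n$. We evaluate

$$\Phi_z(\beta)=\frac12\int_{-X}^XP_w(x)\ln(1+e^{-y})\,dx$$

by means of

$$\ln(1+e^{-y})=\ln2-\frac y2+\sum_{m\ge0}\ln\big(1+y^2/\pi_m^2\big).$$

On the discs $D(b,b/2)$ we have $|y|\le n^4$ for $|x|\le X$. The first two terms and the sum over $m\ge n^4$ are therefore regular.

For $|x|>X$ we have $1\le|y\pm i\pi_m|\le|x|^C$ when $m<n^4$. So for these $m$ the integral may be extended to the whole line, at the price of a regular term. For real $\beta>0$, Poisson's formula gives

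$$\frac12\int_{\mathbb R}P_w(x)\ln(y^2+\pi_m^2)\,dx=\ln|F_m(\beta)|,\qquad F_m(\beta)=\beta w-S(\beta)-i\pi_m ,$$

because $w$ and $(S(\beta)+i\pi_m)/\beta$ lie in opposite half-planes. Hence $\Phi_z-\sum_{m<n^4}\ln|F_m|$ is regular.

**(ii) The zeros of $F_m$.** Write $F_m=w(\beta-\zeta_m)-\sigma(\beta)$, where

$$\zeta_m=z\,\frac{S_0+i\pi_m}{S(z)+i\pi}.$$

Then $0<\arg\zeta_m<\pi$, and

$$\arg\zeta_m=\arg z+\arctan(\pi_m/S_0)-\arctan(\pi/S_0)+O(e^{-n}).$$

If $\arg\zeta_m>\pi/3$, then $|F_m|\ge b/10$ on $D(b,b/2)$, and $\ln|F_m|$ is regular.

Otherwise $\pi_m\le2S_0$ and $\operatorname{Re}\zeta_m\ge1/(3n)$. By (7), the map $\beta\mapsto\zeta_m+\sigma(\beta)/w$ is a contraction of the half-plane $\operatorname{Re}\beta\ge n^{-2}$. Its fixed point is $z_m=\zeta_m+O(e^{-n})$, and

$$F_m=(\beta-z_m)\big(w+O(e^{-n})\big).$$

So $\ln|F_m|-\ln|\beta-z_m|$ is regular.

By the choice of $w$, $z_0=z$. The derivative of $\arctan$ is at least $1/5$ on $[0,2]$, so for $m\ge1$

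$$|z_m|\ge|z|,\qquad\arg z_m\ge\arg z+m/S_0. \tag{C1}$$

If $z_m\notin\Omega_n$, it follows that $|z_m|>n$ or $\arg z_m>\pi/4$. In both cases $\ln|\beta-z_m|$ is regular. Altogether,

$$\Phi_z(\beta)=\ln|\beta-z|+\sum_{m\ge1,\ z_m\in\Omega_n}\ln|\beta-z_m|+\text{regular}. \tag{C2}$$

**(iii) Inversion.** Define an operator $\mathcal Q$ on measures on $\Omega_n$ by $\mathcal Q\delta_z=\sum\delta_{z_m}$, with the same range of summation as in (C2). By (C1), the atoms of $\mathcal Q^k\delta_z$ are indexed by sequences of $k$ positive integers with sum at most $S_0$. There are at most $2^{S_0}\le q^{n+1}$ such sequences for all $k\ge0$ together.

So $\mu'=\sum_k(-\mathcal Q)^k\mu$ is a finite sum. It satisfies $(1+\mathcal Q)\mu'=\mu$ and $\|\mu'\|\le q^{n+1}\|\mu\|$. By (C2), $\int\Phi_z\,\mu'(dz)-V_\mu$ is regular of size $n^C\|\mu'\|$.

**(iv) Positivity.** On $[-X,X]$ put

$$\rho(x)=\frac12\int P_{w(z)}(x)\,\mu'(dz)+n\|\mu'\|\ \ge0 .$$

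The added constant contributes $n\|\mu'\|$ times

$$\beta^{-1}\big[G(S+\beta X)-G(S-\beta X)\big],\qquad G(v)=\int_{-\infty}^v\ln(1+e^t)\,dt .$$

The function $G$ is holomorphic and bounded for $\operatorname{Re}v\le-1$. On the real axis $G(v)=v^2/2+\pi^2/6-G(-v)$, which continues it to $\operatorname{Re}v\ge1$. On our discs $\operatorname{Re}(S-\beta X)\le-1$ and $\operatorname{Re}(S+\beta X)\ge1$, so the displayed expression is regular.

Finally, $n^Cq^{n+1}\le R^n$ for large $n$. This bounds both the mass of $\rho$ and the remainder. ∎

## Appendix D: Proof of Lemma 6

Consider one level and drop its index. Let $L$ be large and $\operatorname{Re}\beta\ge L^{-2}/2$. By (8), $|\varepsilon|\le e^{-L^2/2}$. In particular $L|\varepsilon|\le1$ and $q^{L+1}\le|\varepsilon|^{-1/8}$.

Let $W_n$ be the output of $n$ links applied to $W_0$, where $|W_0|\le2$. All $W_n$ have modulus at most $2$, so each denominator is $1+O(|\varepsilon|^3)$. Iteration gives

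$$W_n=\big(1+O(|\varepsilon|)\big)\,u+\big(1+O(|\varepsilon|)\big)\,(q\varepsilon^3)^nW_0\qquad(1\le n\le L+1). \tag{D1}$$

Recall that $u=\varepsilon^{3L+2}$. For $n=L+1$, and then inductively for all larger $n$,

$$W_n=\big(1+O(|\varepsilon|^{1/2})\big)\,u. \tag{D2}$$

**Part (a).** Take $W_0=\varepsilon$ and $n\le L$. By (D1),

$$e^S:=qW_n\varepsilon^{-3n-1}=q^{n+1}\big(1+O(|\varepsilon|)\big).$$

The table gives the stated form of $c$. We have $\sigma=O(e^{-n^2/2})$ on $\operatorname{Re}\beta\ge n^{-2}/2$, and Cauchy's estimate gives (7).

**Part (b).** Fix $b$. Choose $j_0$ so large that the preceding estimates hold on $D(b,b/2)$ for all $j\ge j_0$, and that $\delta=e^{-bK_{j_0}/20}$ is small in terms of $q$. Call a bond *high* if its level is at least $j_0$. All other bonds, including blanks, are *low*.

On $D(b,b/2)$ we have $|\varepsilon_j|\le\delta^{10}$ for $j\ge j_0$. At $\beta=b$, by (8), all Boltzmann weights of low bonds lie in $[\delta^{1/5},1]$.

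At $\beta=b$ a low link is a real Möbius map. With $d=q\varepsilon_j^3$, it takes the half-plane $\operatorname{Re}W\ge-\delta$ into the disc with diameter $[(u_j-d\delta)/(1-d\delta),\,1]$. This disc lies in $\{\operatorname{Re}W'\ge2\delta,\ |W'|\le1\}$.

There are finitely many low links and ends, and the energies of low probes are bounded. By continuity there is a disc $\mathcal U\subset D(b,b/2)$ around $b$ with the following property. For $\beta\in\mathcal U$ and $\operatorname{Re}W\ge-\delta$, every low bond has $c\ne0$ and an output with

$$\operatorname{Re}W'\ge\delta,\qquad|W'|\le2. \tag{D3}$$

For low probes we use here that $\operatorname{Re}e^{-\beta E}\ge\delta^{1/5}/2>q\delta$. High probes have output $1$, which also satisfies (D3).

We claim that on $\mathcal U$ every high link or end of level $j$ has an output with

$$\tfrac12|u_j|\le|W'|\le|\varepsilon_j|. \tag{D4}$$

Both (D3) and (D4) imply $\operatorname{Re}W'\ge-\delta$ and $|W'|\le2$. We may therefore argue by induction from right to left, starting at a blank. For ends the claim is clear.

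Consider $n\ge0$ links $A_j$, with $j\ge j_0$, followed by a bond other than $A_j$ with output $W_0$. Say that $W$ has *order $k$* if

$$|\varepsilon_j|^{k+1/2}\le|W|\le|\varepsilon_j|^{k-1/2}.$$

By (D1) and (D2) there are three cases.

1. The bond is a blank, a probe, or of level below $j$. By (D3), (D4) and (8), $|\varepsilon_j|^{1/4}\le|W_0|\le2$. Then $W_n$ has order $3n$ for $n\le L_j$, and satisfies (D2) for $n>L_j$.
2. The bond is $B_j$. Then $W_n$ has order $3n+1$ for $n\le L_j$, and satisfies (D2) for $n>L_j$.
3. The bond is a link or end of level above $j$. Then $|W_0|\le|\varepsilon_j|^{3L_j+3}$, and $W_n$ satisfies (D2) for all $n\ge1$.

In each case (D4) holds for $n\ge1$, which completes the induction. High links and ends clearly have $c\ne0$.

Finally, for a high probe $C_{j,n,x}$,

$$|e^{-\beta E}|=|\varepsilon_j|^{3n+1-x/K_j},\qquad|x|/K_j\le1/8 .$$

By the three cases, its input $W$ either has an integer order or satisfies $|W|\le|\varepsilon_j|^{3L_j+3}$. The order equals $3n+1$ only if the probe is resonant. Otherwise the two terms of $c=e^{-\beta E}+qW$ have different moduli throughout $\mathcal U$, and $c\ne0$. ∎

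## Appendix E: Optimality for two states

Let $\mathcal A$ be the countable set of non-zero $2\times2$ matrices with non-negative rational entries. Let $\mathcal P$ be the complete metric space of all $\mu\in\ell^1(\mathcal A)$ with $\mu\ge0$ and $\|\mu\|\le1/4$. Each $\mu$ defines a distribution $P$ by giving the remaining probability to $H=0$.

Bonds with $H=0$ cut the chain into independent words $w$ over $\mathcal A$, so

$$-f=(1-\|\mu\|)^2\sum_w\mu(w)\,\mathcal L[Z_w].$$

Here $\mu(w)$ is the product of the weights of the letters of $w$.

Fix $b>0$. For $k\ge2$ let $z_k(w)$ be the $k$-th Taylor coefficient of $\ln Z_w$ at $b$. By Lemmas 1 and 3,

$$|z_k(w)|\le C(|w|+1)\big(C\ln(|w|+2)\big)^k .$$

By (6), the series $F_k(\mu)=\sum_w\mu(w)z_k(w)$ converges uniformly on the complex ball $\|\mu\|\le3/4$, where it is bounded by $(C\ln k)^k$. For $\mu\in\mathcal P$ it is the $k$-th Taylor coefficient of $-\beta f/(1-\|\mu\|)^2$. The same bounds show that each $f^{(k)}(b)$ is continuous on $\mathcal P$.

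For $L\in\mathbb N$ consider the closed set

$$\mathcal P_{b,L}=\{\mu\in\mathcal P:\ |f^{(k)}(b)|\le L\,k!\,(\omega_k\ln k)^k\ \text{ for all }k\ge2\}.$$

Uniformly on this set,

$$|F_k|^{1/k}=o(\ln k). \tag{E1}$$

Suppose that it has an interior point $\mu_0$. For $\mu\in\mathcal P$, the function $t\mapsto F_k(\mu_0+t(\mu-\mu_0))$ is holomorphic and bounded by $(C\ln k)^k$ within distance $1/2$ of $[0,1]$. It satisfies (E1) on an interval $[0,t_0]$ independent of $\mu$. By the two-constants theorem, (E1) holds uniformly on all of $\mathcal P$.

Now take $\mu=t\delta_H$, so that $F_k=\sum_nt^nz_k(H^n)$, where $H^n$ is the word of $n$ letters $H$. The two-constants theorem extends (E1) from $0\le t\le1/4$ to $|t|\le1/4$. Cauchy's estimate for the coefficient of $t^k$ gives

$$\sup_{H\in\mathcal A}|z_k(H^k)|^{1/k}=o(\ln k). \tag{E2}$$

For even $k\ge4$, let $H(0,0)=H(1,1)=0$, $H(0,1)\to x=b^{-1}\ln(k/2)$ and $H(1,0)\to\infty$. The partition function of $H^k$ converges, locally uniformly for $\operatorname{Re}\beta>0$, to

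$$2+ke^{-\beta x}=2\big(1+e^{-(\beta-b)x}\big).$$

The $k$-th Taylor coefficient of its logarithm has modulus

$$\frac2k\sum_{m\ge0}\Big(\frac{x}{(2m+1)\pi}\Big)^k\ \ge\ \frac2k\Big(\frac{\ln(k/2)}{\pi b}\Big)^k .$$

This contradicts (E2). So every $\mathcal P_{b,L}$ is nowhere dense. By Baire's theorem some $\mu$ lies outside all of these sets for rational $b$ and integer $L$. This completes the proof of Theorem 3. ∎
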